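\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}

\title{The cost of redundant hidden units in multilayer perceptrons with many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression by a multilayer perceptron (MLP) with one hidden layer, Gaussian noise and $d$ Gaussian inputs. The true network has $k^0$ hidden units and the fitted one has $k^0+r$. For fixed $d$ and a suitable compact parameter set, the likelihood ratio (LR) statistic is known to converge to the supremum of a squared Gaussian process. We determine how large the statistic is when there are many inputs. If $d\to\infty$ and $n/d\to\infty$, it is equivalent to $(k^0+\rho_r)d$, where $\rho_r$ is given by a finite-dimensional formula. We show that $\rho_r<2r$ and that $\rho_r$ is bounded in $r$. Hence Akaike's criterion, which is inconsistent for fixed $d$, selects the number of hidden units consistently, even at sample sizes where BIC fails. Its constant 2 is the smallest that works for all sigmoidal networks. For one redundant unit, under an explicit condition, we also obtain the next two terms of the statistic, which are Gaussian and Tracy--Widom.
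\end{abstract}

\section{Introduction}
In a regular model, each useless parameter adds one degree of freedom to the LR statistic. This rule fails for an MLP with too many hidden units, because its parameters are not identifiable. If the weights are unbounded, the statistic can grow like $\log n$ with the sample size $n$ (Fukumizu [11]). Rynkiewicz [18] bounds the weights and keeps the output weights away from zero. A redundant unit can then only arise by splitting a true one. Using the methods of Liu and Shao [14], he obtains a limit law, namely the supremum of a squared Gaussian process over a set of first and second order scores. The Gaussian assumption on the noise is removed in [19] and [20]. In these works the number $d$ of inputs is fixed, and model selection relies only on tightness, so the penalty has to diverge with $n$.

Tightness does not say how many degrees of freedom a redundant unit is worth. The unit has $d+2$ parameters, while the second order scores span a space of dimension of order $d^2$. Recent work estimates such degrees of freedom by simulation (Zhou and Landsittel [24]). We know of no exact result in high dimension for a non-linear transfer function.

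Here we answer the question for Gaussian inputs, assuming only that $d\to\infty$ and $n/d\to\infty$. The first redundant unit is worth between $4d/3$ and $2d$ degrees of freedom, and about $1.9696\,d$ for steep sigmoids. Any $r$ redundant units are worth strictly less than $2rd$, which is what Akaike's criterion (AIC) charges for them, so AIC is consistent. The strict inequality comes from the linear independence assumption of [18], and consistency can fail without it. Moreover, the total cost is at most a constant times $d$, with a constant that does not depend on $r$.

The closest results concern models of low rank. Fukumizu [10] computes the generalization error of redundant \emph{linear} networks from Wishart eigenvalues. Bai, Choi and Fujikoshi [3] prove that AIC is consistent for high-dimensional principal components, and Nadler [17] relates its errors to the Tracy--Widom law. Mukherjee [16] shows that 2 is the critical penalty in the spiked Wigner model. Our problem does not reduce to the spectrum of one matrix. After a Lindeberg argument, it becomes the ground state problem of a quadratic spherical spin glass with vector spins; see [2], [4] and [7] for such models. We solve the instance that we need directly, by free probability.

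Section 2 describes the model and section 3 states the results on the LR statistic. Section 4 deduces the minimal penalty. Section 5 checks the assumptions for the sigmoid and computes the constants. The two limit theorems are proved in the appendix.

\section{The model}
We observe $n$ independent pairs $(X_t,Y_t)$ with
\[
Y_t=F_{\theta^0}(X_t)+\varepsilon_t ,
\]
where $\varepsilon_t$ is ${\cal N}(0,\sigma^2)$ and independent of $X_t$, and $\sigma^2$ is known. We write $P$ for the law of $X_t$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(P)$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$.

\subsection{The regression function}
An input is a vector $x=(x_0,x_1,\dots,x_d)^T$ with $x_0=1$. A network with $k$ hidden units computes
\[
F_\theta(x)=\beta+\sum_{j=1}^k a_j\phi(w_j^Tx),\qquad \theta=(\beta,a_1,\dots,a_k,w_1,\dots,w_k).
\]
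The function $\phi$ and its first three derivatives are bounded. The slope $\bar w_j\in\R^d$ is the vector $w_j$ without its bias coordinate.

The true network has $k^0\geq1$ units and stays fixed as $d$ grows: it depends only on the first $m$ inputs. Since the inputs will be rotation invariant, this amounts to fixing its biases, its output weights and the scalar products of its slopes. The estimator does not know which directions are relevant. We write
\[
x=(u,z),\qquad u=(x_0,\dots,x_m),\qquad z\in\R^p,\qquad p=d-m.
\]
We also write $\phi_i,\phi_i',\phi_i''$ for $\phi,\phi',\phi''$ evaluated at ${w_i^0}^Tx$. These are functions of $u$.

\subsection{Parameterization of the model}
Fix $\eta>0$, $M<\infty$ and a maximal width $K>k^0$. For $1\leq k\leq K$, let
\[
\Theta_k=\left\{\theta:\ |\theta|\leq M,\ a_j\geq\eta,\ |\bar w_j|\geq\eta,\ |w_j+w_l|\geq\eta\ \mbox{ for all }j,l\right\}.
\]
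With $l_n$ the log-likelihood, put
\[
\lambda_n^k=\sup_{\theta\in\Theta_k}l_n(\theta)-l_n(\theta^0).
\]
The LR statistic is $2\lambda_n^k$.

\paragraph{Constraints on the parameter set.}
This is the set used for sigmoids in [18], with two changes. Both are needed for the identifiability assumption of that paper (H-2 below) to hold. First, the lower bound is put on the slope, since a unit with zero slope is constant whatever its bias. Second, opposite units are excluded, since the sigmoid satisfies $\phi(t)+\phi(-t)=1$, so that two units with positive output weights could cancel.

\section{The LR statistic in high dimension}
We work under the following assumptions.
\begin{description}
\item{H-1:} $K|\theta^0|^2<M^2$, and $a_i^0>K\eta$, $|\bar w_i^0|>\eta$, $|w_i^0+w_l^0|>\eta$ for all $i,l$.
\item{H-2:} For all $d\geq m$, $k\leq K$ and $\theta\in\Theta_k$, the equality $F_\theta=F_{\theta^0}$ implies $\beta=\beta^0$ and the equality of measures $\sum_ja_j\delta_{w_j}=\sum_ia_i^0\delta_{w_i^0}$.
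\item{H-3:} Under $P$, the inputs $x_1,\dots,x_d$ are independent ${\cal N}(0,1)$ variables.
\item{H-4:} The functions $1$, $\phi_i$, $x_j\phi_i'$, $x_jx_l\phi_i''$, for $1\leq i\leq k^0$ and $0\leq j\leq l\leq m$, are linearly independent.
\end{description}
By comparing the coefficients of the monomials in $z$, one sees that H-4 remains true with $d$ in place of $m$.

Let ${\cal T}_d$ be the span of $1$, the $\phi_i$ and the $x_j\phi_i'$, $0\leq j\leq d$. It is the tangent space of the model with $k^0$ units. Let $\Pi$ be the projection on its orthogonal complement; the image of a given function does not change when $d$ is increased. Define the closed cone
\[
{\cal C}_d^r=\Big\{f+\sum_{i=1}^{k^0}\phi_i''\,x^TA_ix:\ f\in{\cal T}_d,\ A_i\succeq0,\ \sum_i\rank A_i\leq r\Big\}.
\]
Its unit vectors, multiplied by the standardized noise, form the index set $\mathbb F^{k^0+r}$ of [18]. Let ${\cal S}_d^r$ be the compact set of those unit vectors that are orthogonal to ${\cal T}_d$.

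The limit is expressed through this set in the fixed dimension $m+r$, where $z\in\R^r$. Put $\rho_0=0$ and
\begin{equation}\label{rho}
\rho_r=\max_{S\in{\cal S}_{m+r}^r}\left(\tr\Gamma(S)^{1/2}\right)^2,\qquad
\Gamma(S)=P\left[\nabla_zS\,\nabla_zS^T\right].
\end{equation}
This number depends only on $r$, $\phi$ and the $w_i^0$.

\begin{theorem}\label{main}
Assume H-1 to H-4. Let $k=k^0+r$ with $0\leq r\leq K-k^0$, and let $\hat\theta$ maximize the likelihood on $\Theta_k$. If $d\to\infty$ and $n/d\to\infty$, then
\[
\frac{2\lambda_n^k}{d}\stackrel{P}{\longrightarrow}k^0+\rho_r
\qquad\mbox{and}\qquad
\frac{n}{\sigma^2d}\,\|F_{\hat\theta}-F_{\theta^0}\|^2\stackrel{P}{\longrightarrow}k^0+\rho_r .
\]
\end{theorem}

Counting parameters would give $r$ in place of $\rho_r$. To describe $\rho_r$, put
\[
\psi_i=\phi_i''/\|\phi_i''\|,\qquad e_i=\Pi\psi_i,\qquad c_i=\|e_i\|^2,\qquad c=\min_ic_i .
\]
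For a linear form $\ell$ in $u$, let $\pi_i(\ell)$ be the residual of $\psi_i\ell$ after projection on the span of $\phi_1',\dots,\phi_{k^0}'$. Define the quadratic forms
\[
\kappa_i(\ell)=\|\pi_i(\ell)\|^2,\qquad Q_i(\ell)=(2-c_i)\kappa_i(\ell)+2\langle e_i,\psi_i\ell^2\rangle .
\]
By H-4, we have $0<c_i\leq1$ and $\kappa_i$ is positive definite.

\begin{proposition}\label{bounds}
Under H-3 and H-4, there are $\delta>0$ and $\bar\rho<\infty$ such that, for all $r\geq1$,
\[
\frac{4r}{2+rc}\leq\rho_r\leq\min\{(2-\delta)r,\ \bar\rho\}.
\]
If all the forms $Q_i$ are non-negative, then $\rho_1=4/(2+c)$.
\end{proposition}

\paragraph{Proof.}
The function $\Pi(\psi_i|z|^2)=re_i+\psi_i(|z|^2-r)$ has squared norm $r^2c_i+2r$ and matrix $\Gamma=4I_r$. This gives the lower bound.

For the upper bounds, let $S=\Pi\sum_i\phi_i''x^TA_ix$ belong to ${\cal S}^r_{m+r}$. The constants below do not depend on $r$. The conditional expectation of $S$ given $u$ is $S_0=\Pi\sum_i\phi_i''u^TA_i'u$, where $A_i'$ is the $u$-block of $A_i$ with the trace of the $z$-block added to its $(0,0)$ entry. Thus $A_i'\succeq0$ and $\tr A_i'=\tr A_i$, and H-4 gives
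\[
\sum_i\tr A_i\leq C\|S_0\|\leq C .
\]
Now $\tr\Gamma(S)^{1/2}$ is the nuclear norm of the operator $y\mapsto y^T\nabla_zS$, so it is a seminorm in $S$. For a unit vector $v$, the function $\Pi(\phi_i''(v^Tx)^2)$ depends on only one direction of $z$, so its norm and this seminorm are at most a constant $C'$. Diagonalizing the $A_i$, we get
\[
1=\|S\|\leq CC'\|S_0\|,\qquad \tr\Gamma(S)^{1/2}\leq CC' .
\]
The second inequality gives $\bar\rho$. Since $S$ has degree at most 2 in $z$, its Hermite expansion yields $\tr\Gamma(S)\leq2(1-\|S_0\|^2)$. Together with the first inequality and $(\tr\Gamma^{1/2})^2\leq r\tr\Gamma$, this gives $\delta$.

Finally, for a unit vector $y\in\R^p$, consider
\begin{equation}\label{one}
\begin{split}
S_{i,\ell,y}&=\Pi\left[\psi_i(\ell+y^Tz)^2\right]\\
&=e_i+\Pi(\psi_i\ell^2)+2\pi_i(\ell)\,y^Tz+\psi_i\left((y^Tz)^2-1\right).
\end{split}
\end{equation}
After normalization these functions are dense in ${\cal S}_d^1$, and
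\begin{equation}\label{onenorm}
\|S_{i,\ell,y}\|^2=(2+c_i)(1+\kappa_i(\ell))+Q_i(\ell)+\|\Pi(\psi_i\ell^2)\|^2 .
\end{equation}
For $p=1$ we have $\Gamma(S_{i,\ell,y})=4(1+\kappa_i(\ell))$, and the last claim follows. $\blacksquare$

\medskip
The mechanism is that splitting a unit in an irrelevant direction also changes the network's average over that direction. Under H-4 this change cannot be undone, and the changes due to different splittings accumulate. Slawski, Li and Hein [22] found a similar regularizing effect of positivity in trace regression.

For the test of $k^0$ against $k^0+1$ units we can be more precise. A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance 2 on the diagonal and 1 elsewhere. For such a matrix $Z$ of size $p$, the variable $p^{1/6}(\lambda_{\max}(Z)-2\sqrt p)$ converges to the Tracy--Widom law $TW_1$ [23].

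\begin{theorem}\label{fluct}
Assume H-1 to H-4, and that all the forms $Q_i$ are positive definite. Let $\gamma_i=(\sigma\sqrt n)^{-1}\sum_t\varepsilon_te_i(X_t)$. If $d\to\infty$ and $n\geq d^6$, then
\[
2\big(\lambda_n^{k^0+1}-\lambda_n^{k^0}\big)=\max_{1\leq i\leq k^0}\frac{4}{2+c_i}\left(d+d^{1/2}\gamma_i+d^{1/3}\xi_i\right)+o_P(d^{1/3}),
\]
where each pair $(\gamma_i,\xi_i)$ converges in law to ${\cal N}(0,c_i)\otimes TW_1$.
\end{theorem}

\section{Identification of the architecture}
Given $\alpha_n\geq0$, let $\hat k$ maximize
\[
2\sup_{\theta\in\Theta_k}l_n(\theta)-\alpha_n\left(k(d+2)+1\right)
\]
over $1\leq k\leq K$. AIC corresponds to $\alpha_n=2$ and BIC to $\alpha_n=\log n$. Put
\[
\alpha_*=\max_{1\leq r\leq K-k^0}\rho_r/r .
\]

\begin{theorem}\label{aic}
Assume H-1 to H-4, $d\to\infty$ and $n/d\to\infty$. Then $4/3\leq\alpha_*<2$, and the following hold.
\begin{enumerate}
\item If $\liminf\alpha_n>\alpha_*$ and $\alpha_nd/n\to0$, then $\mathbb P(\hat k=k^0)\to1$. In particular, AIC is consistent.
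\item If $\limsup\alpha_n<\alpha_*$, then $\mathbb P(\hat k>k^0)\to1$.
\item If $\alpha_nd/n\to\infty$, then $\mathbb P(\hat k=1)\to1$. In particular, BIC is inconsistent when $k^0\geq2$ and $n=o(d\log d)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
The bounds on $\alpha_*$ come from proposition \ref{bounds}. The inequalities below hold with probability tending to one.

If $k<k^0$, lemmas \ref{local} and \ref{rate} give $2\lambda_n^k\leq-n/C$ for some constant $C$, whereas $\lambda_n^{k^0}\geq0$. So no such $k$ is selected when $\alpha_nd=o(n)$. By theorem \ref{main}, the criterion at $k^0+r$ minus the criterion at $k^0$ equals
\[
d\left(\rho_r+o_P(1)\right)-\alpha_nr(d+2).
\]
In case 1 this is negative for all $r\geq1$, and in case 2 it is positive for some $r\geq1$.

For case 3, the functions $F_\theta$ are uniformly bounded, so $2\lambda_n^1\geq-Cn$. Also $2\lambda_n^k\leq Cd$ for all $k$. The cost $\alpha_n(d+2)$ of one more unit eventually exceeds $Cn+Cd$. $\blacksquare$

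\section{Application to sigmoidal transfer functions}
In this section $\phi(t)=1/(1+e^{-t})$, except in proposition \ref{probit}. Since $\phi(-t)=1-\phi(t)$, every minimal network can be written with positive output weights. It then satisfies H-1 for $\eta$ small and $M$ large.

\begin{proposition}\label{sig}
For the sigmoid, H-1 implies H-2 and H-4.
\end{proposition}

\paragraph{Proof.}
We use the complex poles of $\phi$, as in [9] and [18]. Let $w_1,\dots,w_N$ have non-zero slopes, with $w_j\neq\pm w_l$ for $j\neq l$. We claim that if
\[
\sum_{j=1}^N\sum_{s=0}^2R_{js}(x)\,\phi^{(s)}(w_j^Tx)
\]
is constant, where the $R_{js}$ are polynomials, then all the $R_{js}$ vanish.

Suppose not, and discard the indices $j$ whose three polynomials vanish. Restrict the sum to a generic line. Then $w_j^Tx=m_jt+b_j$ with $m_j\neq0$ and $(m_j,b_j)\neq\pm(m_l,b_l)$, and non-zero polynomials remain non-zero. Take $j$ with $|m_j|$ maximal. For each odd prime $q$, the point $(q\pi\sqrt{-1}-b_j)/m_j$ is a pole of order $s+1$ of $\phi^{(s)}(m_jt+b_j)$. If another unit $l$ has the same pole, then $b_l/m_l=b_j/m_j$, hence $|m_l|<|m_j|$, and $qm_l/m_j$ is an integer. For each $l$ this happens for at most one prime. So for large $q$ the pole is not shared, and it is not a root of any non-zero $R_{js}$. The sum then has a pole, a contradiction.

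The claim gives H-4. For H-2, let $\nu=\sum_ja_j\delta_{w_j}$, let $\check\nu$ be its image under $w\mapsto-w$, and define $\nu^0,\check\nu^0$ in the same way. If $F_\theta=F_{\theta^0}$, the claim gives $\nu-\check\nu=\nu^0-\check\nu^0$. Neither network has opposite units, so taking positive parts gives $\nu=\nu^0$. Then $\beta=\beta^0$. $\blacksquare$

\begin{proposition}\label{constants}
(a) For every $\alpha<2$, there is a sigmoidal network with one unit for which $\alpha_*>\alpha$.

(b) Let $w_i^0=\omega\hat w_i$, where the equations $\hat w_i^Tx=0$ define distinct hyperplanes. For $\omega$ large, all the forms $Q_i$ are positive definite. As $\omega\to\infty$,
\[
c_i\to c_\infty=1-\frac{15}{4(\pi^2-6)}\approx0.0309,\qquad \rho_1\to\frac4{2+c_\infty}\approx1.9696 .
\]
\end{proposition}

Thus 2 is the smallest constant penalty that is consistent for all sigmoidal networks, with $\eta$ and $M$ chosen to satisfy H-1. Also, theorem \ref{fluct} applies to steep networks of any width.

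\paragraph{Proof.}
(a) Take ${w_1^0}^Tx=1+\omega x_1$ with $\omega\to0$. Then $\phi_1''$ converges in $L^2(P)$ to the non-zero constant $\phi''(1)$, which lies in ${\cal T}_d$. So $c_1\to0$, and $\alpha_*\geq4/(2+c_1)\to2$.

(b) Let $s_i={w_i^0}^Tx/2$, and let $y_i\in\R^{m-1}$ be orthonormal coordinates in the directions orthogonal to $\bar w_i^0$. The vector $y_i$ is standard Gaussian and independent of $s_i$. The density of $s_i$, multiplied by $\omega$, converges boundedly to a positive constant.

The space ${\cal T}_m$ is spanned by the block $(1,\phi_1,\dots,\phi_{k^0})$ and the $k^0$ blocks $\sqrt\omega\,\phi_i'\cdot(1,s_i,y_i)$. The Gram matrix of each block has an invertible limit; for the first block, this is because the $\phi_i$ tend to indicators of half-spaces with distinct boundaries. Let $f$ be $\sqrt\omega\phi_i'$ or $\sqrt\omega\phi_i''$, times a fixed polynomial in $(s_i,y_i)$. Then $f^2dP$ converges weakly to a finite measure with a density on the $i$-th hyperplane. These limits are mutually singular for different $i$, and singular with respect to $P$. Hence $f$ is asymptotically orthogonal to all blocks but the $i$-th, and the limits of $c_i$, $\kappa_i$ and $Q_i$ can be computed with that block alone.

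We have $\phi_i'=1/(4\cosh^2s_i)$ and $\phi_i''=-\phi_i'\tanh s_i$. After dividing all functions by $\phi_i'$, we may therefore let $s=s_i$ have a density proportional to $\cosh^{-4}s$. Its variance is $v=(\pi^2-6)/12$. Integration by parts gives $E[f(s)\tanh s]=E[f'(s)]/4$, and so
\[
E\tanh^2s=\tfrac15,\quad E\,s\tanh s=\tfrac14,\quad E\,s^3\tanh s=\tfrac{3v}4,\quad E\,s^2\tanh^2s=\tfrac{1+2v}{10}.
\]
Up to a common sign, $\psi_i$ becomes $\sqrt5\tanh s$ and $e_i$ becomes $\sqrt5(\tanh s-s/(4v))$. Therefore $c_i\to1-5/(16v)=c_\infty$. For $\ell=\ell_0(y_i)+bs_i$ with $\ell_0$ affine,
\[
\kappa_i(\ell)\to E\ell_0^2+b^2\left(v+\tfrac3{16}\right),\qquad
\langle e_i,\psi_i\ell^2\rangle\to c_\infty E\ell_0^2+b^2\left(v-\tfrac7{16}\right).
\]
The limit of $Q_i(\ell)$ is thus at least $2E\ell_0^2+0.77\,b^2$. Proposition \ref{bounds} gives the limit of $\rho_1$. $\blacksquare$

\medskip
The next example shows that H-4 cannot be dropped from theorem \ref{aic}.

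\begin{proposition}\label{probit}
Let $\phi$ be the standard Gaussian distribution function, with $k^0=m=1$ and $K=2$. Assume H-1 and H-3. Then H-2 holds, but AIC satisfies
\[
\liminf_{d\to\infty}\ \liminf_{n\to\infty}\ \mathbb P(\hat k=2)\geq TW_1\big((0,\infty)\big)>0 .
\]
\end{proposition}

\paragraph{Proof.}
H-2 is proved as in proposition \ref{sig}, by differentiating along a generic line and using the linear independence of distinct Gaussian densities. Since $\phi''(t)=-t\phi'(t)$, we have $e_1=0$.

Fix $d$, and use the notation of the appendix. The model with one unit is regular, so $2\lambda_n^1=\max_{h\in{\cal T}_d}(2G_n(h)-\|h\|^2)+o_P(1)$. For each fixed $h\in{\cal C}_d^1$, the construction (\ref{split}), with $n^{-1/2}$ in place of $\tau_0$, gives $2\lambda_n^2\geq2G_n(h)-\|h\|^2+o_P(1)$. This construction does not use H-4. Apply it to increasing finite sets of functions
\[
h=f+a\psi_1\left((y^Tz)^2-1\right),\qquad f\in{\cal T}_d,\quad a\geq0,\quad|y|=1 .
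\]
The central limit theorem shows that the inner lower limit is at least
\[
\mathbb P\left(\tfrac12\max(\lambda_{\max}(Z),0)^2>2(d+2)\right),
\]
where $Z$ is a GOE matrix of size $d-1$. As $\sqrt{d+2}-\sqrt{d-1}=o(d^{-1/6})$, this tends to $TW_1((0,\infty))$. $\blacksquare$

\section{Conclusion}
With many Gaussian inputs, the overfitting and the prediction error of a redundant MLP are governed by the single constant (\ref{rho}). The first redundant unit costs more than its number of parameters, but the total cost saturates as units are added. No diverging penalty is needed to find the architecture: AIC suffices, and its constant cannot be lowered uniformly over sigmoidal networks.

The results concern the global maximum of the likelihood, with the true network and the bound $K$ held fixed. They rely on the constraints that prevent units from cancelling. In theorem \ref{fluct} we have not optimized the condition $n\geq d^6$, and we have verified the positivity of the forms $Q_i$ only for steep networks. Theorems \ref{main} and \ref{aic} need neither condition.

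\section{Appendix: Proofs of theorems \ref{main} and \ref{fluct}}
We take $\sigma=1$. In general one divides $\Delta_\theta$ below by $\sigma$, which changes only constants because ${\cal C}_d^r$ is a cone. We assume $d\geq m+2K$. The letter $C$ denotes constants independent of $n$ and $d$, and ``w.h.p.'' means with probability tending to one. Standard concentration and chaining inequalities can be found in [5].

Let $P_n$ be the empirical law of the inputs and $\|\cdot\|_n$ the norm of $L^2(P_n)$. Put
\[
\Delta_\theta=F_\theta-F_{\theta^0},\qquad G_n(f)=\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_tf(X_t),\qquad\tau_0=\sqrt{d/n}.
\]
Then
\begin{equation}\label{lr}
2\left(l_n(\theta)-l_n(\theta^0)\right)=2\sqrt n\,G_n(\Delta_\theta)-n\|\Delta_\theta\|_n^2 .
\end{equation}
Let $W$ be the centered Gaussian process on $L^2(P)$ with covariance $\langle\cdot,\cdot\rangle$.

\subsection{Reparametrization}
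Consider a function
\begin{equation}\label{h}
h=b+\sum_i\left(s_i\phi_i+\phi_i'\,\mu_i^Tx+\phi_i''\,x^TA_ix\right),
\end{equation}
with $A_i\succeq0$ and $\sum_i\rank A_i\leq K$. After a rotation of $z$, it depends on at most $m+2K$ inputs. So H-4 gives, uniformly in $d$,
\begin{equation}\label{coef}
|b|+\sum_i\left(|s_i|+|\mu_i|+\tr A_i\right)\leq C\|h\| .
\end{equation}

We group the fitted units around the true ones, as in [14] and [18]. Given $\theta\in\Theta_k$ and a map $\iota:\{1,\dots,k\}\to\{1,\dots,k^0\}$, put
\[
\tilde b=\beta-\beta^0,\quad\tilde v_j=w_j-w^0_{\iota(j)},\quad
\tilde s_i=\sum_{\iota(j)=i}a_j-a_i^0,\quad\tilde\mu_i=\sum_{\iota(j)=i}a_j\tilde v_j .
\]
The next bound is analogous to that of Gassiat and van Handel [12] for mixtures.

\begin{lemma}\label{local}
For all $k\leq K$ and $\theta\in\Theta_k$, there is a map $\iota$ such that
\[
D(\theta,\iota):=|\tilde b|+\sum_i\left(|\tilde s_i|+|\tilde\mu_i|\right)+\sum_j|\tilde v_j|^2\leq C\|\Delta_\theta\| .
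\]
This map is onto if $\|\Delta_\theta\|$ is small enough. In particular, $\|\Delta_\theta\|\geq1/C$ when $k<k^0$.
\end{lemma}

\paragraph{Proof.}
By rotation we may take $d=m+2K$. If the bound fails, there is a convergent sequence of parameters along which $\|\Delta_\theta\|/\min_\iota D(\theta,\iota)\to0$. Since $D$ is bounded, the limit realizes $F_{\theta^0}$. By H-2 and the constraint $a_j\geq\eta$, we have $D(\theta,\iota)\to0$ for some $\iota$. By Taylor's formula, $\Delta_\theta$ is within $CD^{3/2}$ in norm of the function (\ref{h}) with coefficients $\tilde b,\tilde s_i,\tilde\mu_i$ and $A_i=\frac12\sum_{\iota(j)=i}a_j\tilde v_j\tilde v_j^T$. Then (\ref{coef}) gives $\|\Delta_\theta\|\geq D/C-CD^{3/2}$, a contradiction. Finally, $|\tilde s_i|=a_i^0$ if $i$ is not in the range of $\iota$. $\blacksquare$

\medskip
For $\tau>0$, rescale by $(b,s_i,\mu_i)=(\tilde b,\tilde s_i,\tilde\mu_i)/\tau$ and $v_j=\tilde v_j/\sqrt\tau$. Let $\zeta=(b,s,\mu,a,v)$ and $R_i(x,t)=\phi({w_i^0}^Tx+t)-\phi_i-t\phi_i'$. Then $\Delta_\theta/\tau$ is exactly
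\begin{equation}\label{f}
f_{\tau,\zeta}=b+\sum_i\left(s_i\phi_i+\phi_i'\mu_i^Tx\right)+\frac1\tau\sum_ja_jR_{\iota(j)}\left(x,\sqrt\tau\,v_j^Tx\right).
\end{equation}
If $\|\Delta_\theta\|/\tau$ is bounded, lemma \ref{local} places $\zeta$ in a ball of bounded radius and of dimension at most $Cd$.

For a fixed $L>0$ and $k=k^0+r$, define
\[
{\cal H}=\{\Delta_\theta/\tau_0:\theta\in\Theta_k,\ \|\Delta_\theta\|\leq L\tau_0\},\qquad
{\cal C}(L)=\{h\in{\cal C}_d^r:\|h\|\leq L\}.
\]
Constants in statements about these classes may depend on $L$.

\begin{lemma}\label{cone}
Let $\tau_0$ be small. For each $f\in{\cal H}$ there is $h\in{\cal C}(L)$, and for each $h\in{\cal C}(L)$ there is $f\in{\cal H}$, such that
\[
|f(x)-h(x)|\leq C\sqrt{\tau_0}\Big(1+\sum_{l=1}^{2K}|y_l^Tx|^3\Big)\quad\mbox{for all }x,
\]
where the $y_l$ are unit vectors depending on the pair.
\end{lemma}

\paragraph{Proof.}
Given $f$, expand (\ref{f}) to second order. Up to an error of the stated form, this gives (\ref{h}) with $A_i=\frac12\sum_{\iota(j)=i}a_jv_jv_j^T$. Since $\sum_{\iota(j)=i}a_jv_j=\sqrt{\tau_0}\,\mu_i$, centering the $v_j$ at their weighted mean in each group changes $A_i$ only by $O(\tau_0)\mu_i\mu_i^T$. After centering, the rank of $A_i$ is less than the size of group $i$. As $\iota$ is onto, the total rank is at most $r$.

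Conversely, let $h\in{\cal C}(L)$. Its coefficients in (\ref{h}) are bounded by (\ref{coef}). Choose integers $r_i\geq\rank A_i$ with sum $r$. A linear image of a regular simplex provides $r_i+1$ bounded vectors $v_j$ with
\[
\sum_jv_j=0,\qquad\frac{a_i^0}{2(r_i+1)}\sum_jv_jv_j^T=A_i .
\]
Take $\beta=\beta^0+\tau_0b$, and replace the $i$-th true unit by the $r_i+1$ units
\begin{equation}\label{split}
a_j=\frac{a_i^0+\tau_0s_i}{r_i+1},\qquad w_j=w_i^0+\tau_0\frac{\mu_i}{a_i^0}+\sqrt{\tau_0}\,v_j .
\end{equation}
By H-1, this parameter lies in $\Theta_k$. Taylor's formula gives the stated error.

In both directions, multiplying $h$ by $1-C\sqrt{\tau_0}$ ensures that the function constructed has norm at most $L$. This adds an error of the same form. $\blacksquare$

\subsection{Empirical norms and localization}
We use the following form of Bernstein's inequality. Suppose that $0\leq g\leq C\chi\min(\chi,1/\tau)$, where $\tau\leq C$ and $P\chi^q\leq C^qq!$ for all $q$. For $q\geq2$ we have $Pg^q\leq C^q\tau^{2-q}P\chi^{q+2}\leq C'q!\,(C'/\tau)^{q-2}$. Hence, for $0<\epsilon\leq1$,
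\begin{equation}\label{bern}
\mathbb P\left(|P_ng-Pg|>\epsilon\right)\leq2\exp(-\epsilon^2n\tau/C).
\end{equation}
Since $n\tau_0/d\to\infty$, this bound can be summed over $e^{Cd}$ functions whenever $\tau\geq\tau_0$.

\begin{lemma}\label{lip}
Fix a ball of bounded radius centered at the origin. W.h.p., for all $\iota$ and all $\tau\geq\tau_0$, the map $\zeta\mapsto f_{\tau,\zeta}$ is $C$-Lipschitz on this ball, for both $\|\cdot\|_n$ and $\|\cdot\|$.
\end{lemma}

\paragraph{Proof.}
Let $J(t)=t^2\min(t^2,1/\tau_0)$. By (\ref{bern}), w.h.p. $P_nJ(v^Tx)\leq C$ for all $v$ in a $1/4$-net of the unit sphere. We have $J(t+t')\leq16J(t)+J(2t')$ and $J(t/2)\leq J(t)/4$. So the supremum of $P_nJ(v^Tx)$ on the sphere is at most $16C$ plus a quarter of itself, and it is bounded. The same holds for $P$.

Now $|R_i(x,t)|\leq C\min(t^2,|t|)$ and $|\partial_tR_i(x,t)|\leq C\min(|t|,1)$. The square of the derivative of (\ref{f}) in a unit direction is therefore bounded by $C$ times a sum of boundedly many terms of the forms
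\[
1,\qquad(v'^Tx)^2,\qquad(v'^Tx)^2\min\left((v^Tx)^2,1/\tau_0\right),
\]
with $v$ and $v'$ bounded. Each term is at most $1+J(v^Tx)+J(v'^Tx)$. $\blacksquare$

\medskip
Call a class of functions \emph{small} for a norm if it is bounded and its covering numbers at radius $\epsilon<1$ are at most $(C/\epsilon)^{Cd}$. On a class that is small for $\|\cdot\|$, Dudley's bound gives, for $\epsilon\leq1/2$,
\begin{equation}\label{dud}
\mathbb E\sup_f|W(f)|\leq C\sqrt d,\qquad
\mathbb E\sup_{\|f-f'\|\leq\epsilon}|W(f-f')|\leq C\epsilon\sqrt{d\log(1/\epsilon)} .
\end{equation}
Conditionally on the inputs, the same holds for $G_n$ and $\|\cdot\|_n$.

Let $\tau_j=2^j\tau_0$, for the integers $j\geq0$ such that $\tau_j\leq2\sup_\theta\|\Delta_\theta\|$, and put
\[
{\cal G}_j=\Big\{\Delta_\theta/\tau_j:\ \theta\in\bigcup_{k\leq K}\Theta_k,\ \|\Delta_\theta\|\leq\tau_j\Big\}.
\]
For ${\cal H}$ and for each ${\cal G}_j$, choose an $\epsilon$-net among the corresponding parameters $(\iota,\zeta)$. This gives a deterministic subset of the class with at most $(C/\epsilon)^{Cd}$ elements. By lemma \ref{lip}, w.h.p. it is a $C\epsilon$-net for both norms, so these classes are small for both. The class ${\cal C}(L)$ is small for $\|\cdot\|$: use (\ref{coef}) and write each $A_i$ as a sum of $r$ matrices $vv^T$.

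\begin{lemma}\label{rate}
The supremum of $|\,\|f\|_n^2-\|f\|^2|$ over ${\cal H}$ tends to zero in probability. Moreover, if $L$ is large enough, then w.h.p.
\[
2\left(l_n(\theta)-l_n(\theta^0)\right)\leq-n\|\Delta_\theta\|^2/16
\]
for all $k\leq K$ and all $\theta\in\Theta_k$ with $\|\Delta_\theta\|>L\tau_0$.
\end{lemma}

\paragraph{Proof.}
The functions $\Delta_\theta$ are uniformly bounded. With (\ref{f}), this shows that each $f\in{\cal G}_j$ satisfies
\[
|f|\leq C\min(\chi,1/\tau_j),\qquad\chi=1+\sum_i(\mu_i^Tx)^2+\sum_l(v_l^Tx)^2 .
\]
Apply (\ref{bern}) to $f^2$ on the nets. For fixed $\epsilon$, the total probability of a deviation larger than $\epsilon$ is at most
\[
2\sum_{j\geq0}(C/\epsilon)^{Cd}\exp\left(-\epsilon^22^j\sqrt{nd}/C\right)\longrightarrow0 .
\]
So $\|f\|_n^2-\|f\|^2\to0$ in probability, uniformly on $\bigcup_j{\cal G}_j$. The same argument applies to ${\cal H}$.

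By (\ref{dud}) and Gaussian concentration, w.h.p. $\sup_{{\cal G}_j}G_n\leq C2^{j/2}\sqrt d$ for all $j$; the $j$-th inequality fails with conditional probability at most $\exp(-2^jd)$. If $\tau_j/2<\|\Delta_\theta\|\leq\tau_j$, the quantity (\ref{lr}) is then at most $d(C2^{3j/2}-4^j/8)$. For $j$ larger than a constant, this is at most $-d4^j/16=-n\tau_j^2/16$. $\blacksquare$

\medskip
For $k\geq k^0$ we have $\lambda_n^k\geq0$ by H-1. So for $L$ large, w.h.p. $\hat f=\Delta_{\hat\theta}/\tau_0$ belongs to ${\cal H}$ and
\begin{equation}\label{loc}
\frac{2\lambda_n^k}d=\sup_{f\in{\cal H}}\left(\frac{2G_n(f)}{\sqrt d}-\|f\|_n^2\right).
\end{equation}

\subsection{Gaussian approximation}
For $\nu>0$, put
\[
V_n(\nu)=\sup_{f\in{\cal H}}\left(\frac{2G_n(f)}{\sqrt d}-\nu\|f\|^2\right),\qquad
V(\nu)=\sup_{h\in{\cal C}(L)}\left(\frac{2W(h)}{\sqrt d}-\nu\|h\|^2\right).
\]

\begin{lemma}\label{lind}
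If $V(\nu)$ converges in probability to a constant, then $V_n(\nu)$ converges in probability to the same constant.
\end{lemma}

\paragraph{Proof.}
By lemma \ref{cone} and (\ref{dud}), applied to ${\cal H}\cup{\cal C}(L)$, replacing ${\cal C}(L)$ by ${\cal H}$ changes $V(\nu)$ by $o_P(1)$. Next restrict both suprema to the net ${\cal H}_\epsilon$ of ${\cal H}$. On the event of lemma \ref{lip}, the mean error is $O(\epsilon\sqrt{\log(1/\epsilon)})$.

We now use Lindeberg's method with a smoothed maximum, as in Chatterjee [6]. For $b\geq1$ and $y\in\R^{{\cal H}_\epsilon}$, let
\[
\Phi(y)=\frac1{bd}\log\sum_{f\in{\cal H}_\epsilon}\exp\left(bd\,(y_f-\nu\|f\|^2)\right).
\]
It is within $C\log(C/\epsilon)/b$ of $\max_f(y_f-\nu\|f\|^2)$. We must compare two laws for $y=(nd)^{-1/2}\sum_t\xi_t$. In the first, $\xi_t=(2\varepsilon_tf(X_t))_f$. In the second, the $\xi_t$ are independent copies of $(2W(f))_f$. The summands have the same means and covariances. In both cases
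\begin{equation}\label{mom}
\mathbb E\,\xi_{t,f}^6\leq C,\qquad\mathbb E\exp(4b\tau_0|\xi_{t,f}|)\leq C_b ,
\end{equation}
because $|f|\leq C\chi$ and $\tau_0|f|\leq C$.

Let $\varphi$ be a bounded test function with three bounded derivatives, and exchange the summands one at a time. Let $\xi$ be the current summand and $y'$ the normalized sum of the others. Let $[\,\cdot\,]$ denote the average over $f$ with weights proportional to the terms of the sum defining $\Phi(y')$. These weights are independent of $\xi$. At the point $y'+s\xi/\sqrt{nd}$, the terms are multiplied by $\exp(sb\tau_0\xi_f)$. So, by Jensen's inequality for the normalizing factor, for $0\leq s\leq1$,
\[
\left|\frac{\partial^3}{\partial s^3}\,\varphi\circ\Phi\Big(y'+\frac{s\xi}{\sqrt{nd}}\Big)\right|
\leq\frac{C(bd)^2}{(nd)^{3/2}}\left[|\xi_f|^3e^{b\tau_0|\xi_f|}\right]\left[e^{b\tau_0|\xi_f|}\right].
\]
By (\ref{mom}) and H\"older's inequality, the product of the two averages has expectation at most $C_b$. The Taylor terms of order at most two have the same expectation for both laws. The $n$ exchanges therefore change $\mathbb E\varphi(\Phi(y))$ by at most $C_b\sqrt{d/n}$, which tends to zero. Let $b\to\infty$, and then $\epsilon\to0$. $\blacksquare$

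\subsection{The supremum over the index set}
\begin{lemma}\label{stiefel}
Fix vectors $b_1,\dots,b_q\in\R^r$ and symmetric $r\times r$ matrices $D_1,\dots,D_q$. Let $g_s$ be standard Gaussian vectors in $\R^p$ and $Z_s$ be GOE matrices of size $p$, all independent. As $p\to\infty$,
\[
\frac1{\sqrt p}\max_{\substack{B\in\R^{p\times r}\\B^TB=I}}\ \sum_{s=1}^q\left(g_s^TBb_s+\tr(B^TZ_sBD_s)\right)\stackrel{P}{\longrightarrow}\tr\Gamma^{1/2},
\]
where $\Gamma=\sum_s(b_sb_s^T+4D_s^2)$.
\end{lemma}

\paragraph{Proof.}
We may assume that $\Sigma=\sum_sb_sb_s^T$ is positive definite. Indeed, add $r$ indices for which $D_s=0$ and the $b_s$ are $\epsilon$ times an orthonormal basis. This changes the left side by $O_P(\epsilon)$ and $\Gamma$ by $\epsilon^2I$. Put $N=\Gamma^{1/2}$.

\emph{The limit objects.} Let ${\cal K}$ be the real Hilbert space with an orthonormal basis $({\bf e}_w)$ indexed by the non-empty words in $\{1,\dots,q\}$. Put $T_s{\bf e}_w={\bf e}_{sw}$ and $\Xi_s=T_s+T_s^*$. The $T_s$ are isometries with orthogonal ranges, and $T_s^*{\bf e}_t=0$ for every one-letter word $t$. Thus ${\cal K}$ is a sum of $q$ copies of the full Fock space, with vacuum vectors ${\bf e}_t$, and $\Xi=(\Xi_s)$ is a free semicircular family on each copy. We use two known facts about non-commutative polynomials $Q$.
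\begin{itemize}
\item[(F1)] For real coefficients, $p^{-1}g_t^TQ(Z/\sqrt p)g_{t'}\to\langle{\bf e}_t,Q(\Xi){\bf e}_{t'}\rangle$ in probability. This follows by conditioning on $Z$ and using the asymptotic freeness of independent Wigner matrices [1, section 5.4].
\item[(F2)] For matrix coefficients of fixed size, the operator norm of $Q(Z/\sqrt p)$ converges in probability to that of $Q(\Xi)$. This is the theorem of Schultz [21]; see [15] for the passage from scalar to matrix coefficients.
\end{itemize}

\emph{The limit problem.} Equip the linear maps $B:\R^r\to{\cal K}$ with the Hilbert--Schmidt scalar product. Put $G=\sum_t{\bf e}_tb_t^T$ and
\[
H(B)=\langle G,B\rangle+\sum_s\langle B,\Xi_sBD_s\rangle .
\]
We show that the maximum of $H$ over isometries is $\tr N$. Define a matrix $\Lambda$ and a symmetric operator ${\cal L}$ by
\[
\Lambda=\tfrac12N+2\sum_sD_sN^{-1}D_s,\qquad{\cal L}B=B\Lambda-\sum_s\Xi_sBD_s .
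\]
The operator ${\cal L}$ is non-negative, by the argument behind Lehner's formula [13]. Namely, since $\sum_sT_sT_s^*\preceq I$,
\begin{align*}
\sum_s\langle B,\Xi_sBD_s\rangle&=2\sum_s\langle T_s^*B,BD_s\rangle\\
&\leq\sum_s\left(\tfrac12|T_s^*BN^{1/2}|^2+2|BD_sN^{-1/2}|^2\right)\leq\langle B,B\Lambda\rangle .
\end{align*}

Next put $B_0=GN^{-1}$ and $B_{j+1}=2\sum_sT_sB_jD_sN^{-1}$. The range of $B_j$ lies in the span of the words of length $j+1$, so these ranges are orthogonal. With $\Psi(A)=4\sum_sN^{-1}D_sAD_sN^{-1}$, we have
\[
B_{j+1}^*B_{j+1}=\Psi(B_j^*B_j),\qquad B_0^*B_0=N^{-1}\Sigma N^{-1}=I-\Psi(I).
\]
Hence $\sum_{j<J}B_j^*B_j=I-\Psi^J(I)$. This tends to $I$, because $\Psi$ preserves order and $\Psi(I)\prec I$. So $B_\star=\sum_jB_j$ converges and is an isometry. It satisfies
\[
2\sum_sT_sB_\star D_s=B_\star N-G,\qquad T_s^*B_\star=2B_\star D_sN^{-1},
\]
and these two identities give ${\cal L}B_\star=G/2$. Moreover,
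\[
\langle G,B_\star\rangle=\tr(\Sigma N^{-1}),\qquad\tr\Lambda=\tr N-\tfrac12\tr(\Sigma N^{-1}).
\]
For every isometry $B$, it follows that
\begin{equation}\label{square}
H(B)=\tr\Lambda+\langle G,B\rangle-\langle B,{\cal L}B\rangle=\tr N-\langle B-B_\star,{\cal L}(B-B_\star)\rangle .
\end{equation}

\emph{Return to finite $p$.} Define $\hat G$, $\hat H$ and $\hat{\cal L}$ by substituting $g_t/\sqrt p$ for ${\bf e}_t$ and $Z_s/\sqrt p$ for $\Xi_s$. Since ${\bf e}_{sw}=\Xi_s{\bf e}_w-T_s^*{\bf e}_w$, induction on the length shows that every basis vector has the form $Q(\Xi){\bf e}_t$. Making the same substitution in $\sum_{j<J}B_j$ therefore defines a matrix $\hat B\in\R^{p\times r}$.

Given $\epsilon>0$, fix $J$ large. By (F1), w.h.p.
\[
|\hat B^T\hat B-I|\leq\epsilon,\qquad|\hat{\cal L}\hat B-\hat G/2|\leq\epsilon,\qquad|\langle\hat G,\hat B\rangle-\tr(\Sigma N^{-1})|\leq\epsilon .
\]
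By (F2), applied to ${\cal L}$ and to $CI-{\cal L}$, w.h.p. $-\epsilon I\preceq\hat{\cal L}\preceq CI$. So (\ref{square}) holds for $\hat H$, $\hat{\cal L}$ and $\hat B$ up to an error $C\epsilon$, uniformly over isometries $B$. This gives $\max\hat H\leq\tr N+C\epsilon$. The choice $B=\hat B(\hat B^T\hat B)^{-1/2}$ gives $\max\hat H\geq\tr N-C\epsilon$. $\blacksquare$

\paragraph{Proof of theorem \ref{main}.}
Let $r\geq1$. Since the total rank of the $A_i$ is at most $r$, the elements of ${\cal S}_d^r$ are exactly the functions
\[
S_B(u,z)=S(u,B^Tz),\qquad S\in{\cal S}_{m+r}^r,\quad B\in\R^{p\times r},\quad B^TB=I .
\]
Let $\varphi_1,\dots,\varphi_q$ be an orthonormal basis of the span of the functions in H-4. Each $S\in{\cal S}_{m+r}^r$ can be written
\[
S(u,z)=S_0(u)+\sum_s\varphi_s(u)\left(b_s^Tz+z^TD_sz-\tr D_s\right),
\]
and then $\Gamma(S)=\sum_s(b_sb_s^T+4D_s^2)$. The arrays
\[
g_s=\big(W(\varphi_sz_a)\big)_{a\leq p},\qquad Z_s=\big(W(\varphi_s(z_az_{a'}-{\bf 1}_{a=a'}))\big)_{a,a'\leq p}
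\]
are independent standard Gaussian vectors and GOE matrices, and
\[
W(S_B)=W(S_0)+\sum_s\left(g_s^TBb_s+\tr(B^TZ_sBD_s)\right).
\]
The first term is $O_P(1)$ uniformly in $S$. W.h.p., the norms of the $g_s$ and the operator norms of the $Z_s$ are at most $3\sqrt p$. The convergence in lemma \ref{stiefel} is therefore uniform over bounded sets of coefficients, and
\begin{equation}\label{unif}
\sup_{S\in{\cal S}_{m+r}^r}\left|p^{-1/2}\max_BW(S_B)-\tr\Gamma(S)^{1/2}\right|\stackrel{P}{\longrightarrow}0 .
\end{equation}

Now let $r\geq0$ and $U_r=\sup_{h\in{\cal C}_d^r}(2W(h)-\|h\|^2)$. The variable $U_0$ is $\chi^2$ with $k^0(d+2)+1$ degrees of freedom. For $r\geq1$, the orthogonal decomposition of the cone gives
\begin{equation}\label{U}
U_r=U_0+\sup_{S\in{\cal S}_d^r}\max(W(S),0)^2 .
\end{equation}
So $U_r/d\to\varrho:=k^0+\rho_r$ in probability.

By homogeneity, the supremum of $2W(h)/\sqrt d-\nu\|h\|^2$ over the cone is $U_r/(\nu d)$, and it is attained at norm $\sqrt{U_r/d}/\nu$. Take $L>2\sqrt\varrho$, large enough for lemma \ref{rate}. For $\nu\geq1/2$ we get $V(\nu)\to\varrho/\nu$, and then $V_n(\nu)\to\varrho/\nu$ by lemma \ref{lind}. By (\ref{loc}) and lemma \ref{rate}, $2\lambda_n^k/d=V_n(1)+o_P(1)$. This proves the first statement.

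Evaluating at $\hat f$ the function maximized in $V_n(\nu)$ gives
\[
\varrho+(1-\nu)\|\hat f\|^2\leq\varrho/\nu+o_P(1).
\]
Letting $\nu$ tend to 1 from each side, we obtain $\|\hat f\|^2\to\varrho$. This is the second statement. $\blacksquare$

\subsection{Fluctuations for one redundant unit}
We now prove theorem \ref{fluct}, so $n\geq d^6$.

\paragraph{A coupling.}
Let ${\cal V}$ be the span of the products of the $\varphi_s$ with the polynomials of degree at most 2 in $z$. It contains ${\cal C}_d^1$, and it has an orthonormal basis of $O(d^2)$ functions with bounded fourth moments. Their empirical Gram matrix $\hat\Sigma$ therefore satisfies
\[
|\hat\Sigma-I|=O_P(d^2/\sqrt n)=O_P(1/d).
\]
Given the inputs, $G_n$ is Gaussian on ${\cal V}$ with covariance $\hat\Sigma$. So we can realize $W$ on ${\cal V}$ as $G_n\circ\hat\Sigma^{-1/2}$, using an independent copy when $\hat\Sigma$ is singular. Since $|\hat\Sigma^{1/2}-I|\leq|\hat\Sigma-I|$, we have, uniformly on the unit ball of ${\cal V}$,
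\begin{equation}\label{coup}
G_n(h)-W(h)=O_P(1/d),\qquad\|h\|_n^2-\|h\|^2=O_P(1/d).
\end{equation}

Also, $\sup_{|v|=1}P_n(v^Tx)^6\leq C+|(P_n-P)x^{\otimes6}|=O_P(1)$. The pairs in lemma \ref{cone} thus satisfy $\|f-h\|_n=O_P(\sqrt{\tau_0})$ uniformly, and $\sqrt{\tau_0}\leq d^{-5/4}$. W.h.p. the class ${\cal H}\cup{\cal C}(L)$ is small for $\|\cdot\|_n$. So (\ref{dud}) gives $G_n(f-h)/\sqrt d=o_P(1/d)$ uniformly over these pairs. With (\ref{loc}) and (\ref{coup}), we conclude that
\[
2\lambda_n^{k^0+r}=U_r+O_P(1),\qquad r=0,1 .
\]
By (\ref{U}), it remains to maximize $W(S)/\|S\|$ over the functions (\ref{one}).

\paragraph{The maximum for one true unit.}
Fix $i$ and omit it from the notation, so that $c$ now stands for $c_i$. By (\ref{one}),
\[
W(S_{\ell,y})=y^TZy+2g(\ell)^Ty+W(e)+W(\Pi(\psi\ell^2)).
\]
Here $Z$ is a GOE matrix of size $p$, independent of $W(e)$. The vector $g(\ell)$ is a linear combination of $m+1$ independent standard Gaussian vectors, independent of $Z$, with coefficients of squared norm $\kappa(\ell)$. The last term is $O_P(1)\kappa(\ell)$, uniformly in $\ell$. We claim that
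\begin{equation}\label{claim}
\sup_{\ell,y}\frac{W(S_{\ell,y})}{\|S_{\ell,y}\|}=\frac{\lambda_{\max}(Z)+W(e)}{\sqrt{2+c}}+O_P(p^{-1/4}).
\end{equation}

The lower bound is obtained with $\ell=0$. For the upper bound, choose $\epsilon\in(0,1)$ with $Q\geq(2+c)\epsilon\kappa$. Then (\ref{onenorm}) gives
\begin{equation}\label{den}
\|S_{\ell,y}\|^2\geq(2+c)\left(1+(1+\epsilon)\kappa(\ell)\right).
\end{equation}
On the set $\kappa(\ell)\geq\epsilon$, the ratio $4(1+\kappa(\ell))/\|S_{\ell,y}\|^2$ is at most a constant smaller than $4/(2+c)$. By (\ref{unif}), w.h.p. these $\ell$ do not contribute to the supremum.

To treat $\kappa(\ell)\leq\epsilon$, let $t=\lambda_{\max}(Z)+p^{-1/4}$. Completing the square gives
\[
y^TZy+2g(\ell)^Ty\leq t+g(\ell)^T(t-Z)^{-1}g(\ell).
\]
We use the rigidity of eigenvalues [8]. W.h.p., for all $j$, the $j$-th largest eigenvalue of $Z$ is within $p^{-1/6+1/20}$ of $\sqrt p\,t_j$. Here $t_j$ is the upper $j/p$ quantile of the semicircle law on $[-2,2]$, so $2-t_j$ is of order $(j/p)^{2/3}$. In $\tr(t-Z)^{-1}$, the terms with $j\leq p^{1/10}$ sum to at most $p^{1/10+1/4}=o(\sqrt p)$. The other terms are uniformly equivalent to $1/(\sqrt p(2-t_j))$. The integral of $s\mapsto1/(2-s)$ against the semicircle law is 1. Hence
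\[
\tr(t-Z)^{-1}=\sqrt p\,(1+o_P(1)),\qquad\tr(t-Z)^{-2}\leq p^{1/4}\tr(t-Z)^{-1}=o_P(p).
\]
Chebyshev's inequality, applied conditionally on $Z$ to each pair of the $m+1$ Gaussian vectors, now gives
\[
g(\ell)^T(t-Z)^{-1}g(\ell)=\sqrt p\,\kappa(\ell)(1+o_P(1))
\]
uniformly in $\ell$. Since $t+W(e)=2\sqrt p\,(1+o_P(1))$, w.h.p. for all $\kappa(\ell)\leq\epsilon$,
\begin{align*}
W(S_{\ell,y})&\leq(t+W(e))\left(1+\tfrac12(1+o_P(1))\kappa(\ell)\right)\\
&\leq(t+W(e))\sqrt{1+(1+\epsilon)\kappa(\ell)} .
\end{align*}
With (\ref{den}), this proves (\ref{claim}).

Put $\xi=p^{1/6}(\lambda_{\max}(Z)-2\sqrt p)$. It is independent of $W(e)\sim{\cal N}(0,c)$, and it converges in law to $TW_1$. The square of (\ref{claim}) is
\[
\frac4{2+c}\left(d+d^{1/2}W(e)+d^{1/3}\xi\right)+O_P(d^{1/4}).
\]
By (\ref{coup}), $W(e_i)=\gamma_i+O_P(1/d)$. Taking the maximum over $i$ completes the proof. $\blacksquare$

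\subsubsection*{References}
{\small

[1] Anderson, G. W., Guionnet, A. \& Zeitouni, O. (2010) {\it An Introduction to Random Matrices.} Cambridge University Press.

[2] Auffinger, A. \& Zhou, Y. (2020) On properties of the spherical mixed vector $p$-spin model. arXiv:2007.06019.

[3] Bai, Z., Choi, K. P. \& Fujikoshi, Y. (2018) Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. {\it The Annals of Statistics} {\bf 46}: 1050--1076.

[4] Belius, D., Fr\"ober, L. \& Ko, J. (2023) TAP variational principle for the constrained overlap multiple spherical Sherrington--Kirkpatrick model. arXiv:2304.04031.

[5] Boucheron, S., Lugosi, G. \& Massart, P. (2013) {\it Concentration Inequalities.} Oxford University Press.

[6] Chatterjee, S. (2005) A simple invariance theorem. arXiv:math/0508213.

[7] Chen, H.-B. (2026) Free energy of spherical vector spin glasses. arXiv:2611.00710.

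[8] Erd\H{o}s, L., Yau, H.-T. \& Yin, J. (2012) Rigidity of eigenvalues of generalized Wigner matrices. {\it Advances in Mathematics} {\bf 229}: 1435--1515.

[9] Fukumizu, K. (1996) A regularity condition of the information matrix of a multilayer perceptron network. {\it Neural Networks} {\bf 9}: 871--879.

[10] Fukumizu, K. (1999) Generalization error of linear neural networks in unidentifiable cases. In {\it Algorithmic Learning Theory}, Springer.

[11] Fukumizu, K. (2003) Likelihood ratio of unidentifiable models and multilayer neural networks. {\it The Annals of Statistics} {\bf 31}: 833--851.

[12] Gassiat, E. \& van Handel, R. (2014) The local geometry of finite mixtures. {\it Transactions of the American Mathematical Society} {\bf 366}: 1047--1072.

[13] Lehner, F. (1999) Computing norms of free operators with matrix coefficients. {\it American Journal of Mathematics} {\bf 121}: 453--486.

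[14] Liu, X. \& Shao, Y. (2003) Asymptotics for likelihood ratio tests under loss of identifiability. {\it The Annals of Statistics} {\bf 31}: 807--832.

[15] Male, C. (2012) The norm of polynomials in large random and deterministic matrices. {\it Probability Theory and Related Fields} {\bf 154}: 477--532.

[16] Mukherjee, S. S. (2023) Consistent model selection in the spiked Wigner model via AIC-type criteria. arXiv:2307.12982.

[17] Nadler, B. (2010) Nonparametric detection of signals by information theoretic criteria: performance analysis and an improved estimator. {\it IEEE Transactions on Signal Processing} {\bf 58}: 2746--2756.

[18] Rynkiewicz, J. (2010) Asymptotic law of likelihood ratio for multilayer perceptron models. arXiv:1011.6039.

[19] Rynkiewicz, J. (2012) General bound of overfitting for MLP regression models. arXiv:1201.0633.

[20] Rynkiewicz, J. (2013) Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

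[21] Schultz, H. (2005) Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. {\it Probability Theory and Related Fields} {\bf 131}: 261--309.

[22] Slawski, M., Li, P. \& Hein, M. (2015) Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. In {\it Advances in Neural Information Processing Systems} {\bf 28}.

[23] Tracy, C. A. \& Widom, H. (1996) On orthogonal and symplectic matrix ensembles. {\it Communications in Mathematical Physics} {\bf 177}: 727--754.

[24] Zhou, J. \& Landsittel, D. (2026) Measuring neural network complexity via effective degrees of freedom. arXiv:2602.13442.

}
\end{document}
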